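# Edgeworth Expansion of the Median Estimator in Logistic Regression with Bounded Non-Resonant Designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The median estimator of Hobza, Pardo and Vajda minimizes an $L_1$-criterion which is neither smooth nor convex. It is known to be asymptotically normal for bounded non-random regressors of fixed dimension $d$ whose empirical distribution has a non-degenerate limit. Under these assumptions and one arithmetic condition, called non-resonance, we obtain its Edgeworth expansion with remainder $o(n^{-1/2})$, uniformly over convex sets. Non-resonance is weaker than the classical non-lattice condition. It holds for every parameter if $d\ge2$ and the limit design charges no hyperplane through the origin. It holds for almost every parameter unless the limit design belongs to one explicit class, in which the expansion can fail at every parameter. The theorem also covers other smooth links, and linear $L_1$-regression with error densities that are uniformly positive and Lipschitz near the median.

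*Key words:* Logistic regression, Median estimator, $L_1$-estimator, Edgeworth expansion, Lattice distributions, Wald test.

*AMS Subject Classification:* 62E20, 62F12, 62F35, 62J12.

## 1 Introduction and basic concepts

This paper concerns a robust estimator of the parameter $\beta_0\in\mathbb R^d$ in the model of independent observations

$$Y_i\sim Be\big(\pi(x_i^T\beta_0)\big),\quad 1\le i\le n,\qquad \pi(t)=\frac{e^t}{1+e^t}.\tag{1.1}$$

The dimension $d$ is fixed and the regressors $x_i\in\mathbb R^d$ are non-random. Maximum likelihood is sensitive to contamination of this model. Robust alternatives were proposed by Morgenthaler (1992), Bianco and Yohai (1996), Croux and Haesbroeck (2003) and others.

Hobza, Pardo and Vajda (2008) applied the $L_1$-method to the smoothed responses

$$Z_i=Y_i+U_i,\tag{1.2}$$

where the $U_i$ are uniform on $(0,1)$ and independent of each other and of the data. Machado and Santos Silva (2005) used the same smoothing for counts. The median of $Z_i$ is $\varphi(x_i^T\beta_0)$, where

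$$\varphi(t)=m(\pi(t)),\qquad m(p)=1+\frac{p-1/2}{p\vee(1-p)},\qquad p\vee q=\max\{p,q\}.\tag{1.3}$$

For the logistic function, $\varphi'(t)=e^{-|t|}/2$.

**Definition 1.1** Put $L_n(\beta)=\sum_{i=1}^n|Z_i-\varphi(x_i^T\beta)|$. A *Med-estimator* is any measurable $\widehat\beta_n$ such that, for some constants $\omega_n\to0$,

$$L_n(\widehat\beta_n)\le\inf_\beta L_n(\beta)+\omega_n/n.\tag{1.4}$$

Exact minimizers are included. The tolerance takes care of samples for which the infimum is not attained.

Let $Q_n$ be the empirical distribution of $x_1,\dots,x_n$, and write $\widehat h=\sqrt n(\widehat\beta_n-\beta_0)$. With $w(x)=\tfrac12e^{-|x^T\beta_0|}$ and $a(x)=w(x)/(1+e^{|x^T\beta_0|})$, put

$$H_n=\int a(x)\,xx^TdQ_n,\qquad \Sigma_n=\int w(x)^2xx^TdQ_n,\qquad V_n=H_n^{-1}\Sigma_nH_n^{-1}.\tag{1.5}$$

Suppose that the regressors are bounded and that $Q_n$ tends weakly to a measure $Q$ with $\int xx^TdQ$ positive definite. Denote the limits of the matrices (1.5) by $H,\Sigma,V$. The main result of Hobza et al. (2008), their Theorem 2.2, is that $\widehat h$ tends in law to $N(0,V)$. Hobza et al. (2012) extended it to other links. Hobza, Martín and Pardo (2017) found the limit laws of a modified estimator and of a Wald-type statistic. These are first-order results.

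For smooth criteria there are Edgeworth expansions under Cramér-type conditions (Bhattacharya and Ghosh (1978)) and Berry–Esseen bounds (Shao and Zhang (2022)). They do not apply to $L_n$. The closest results for $L_1$-criteria concern the linear model, where the criterion is convex. De Angelis, Hall and Young (1993) obtained an expansion for random regressors with a smooth distribution, averaged over the design, treating the intercept separately. For fixed regressors satisfying a Cramér-type condition, Portnoy (2012) approximated the density of regression quantiles by a normal density with relative error $O(n^{-1/2}\ln^{3/2}n)$. This error is larger than the first Edgeworth term.

We determine that term for the Med-estimator with fixed regressors. The assumption which replaces Cramér's condition is the following.

**Definition 1.2** A hyperplane through the origin is *spanned by* $Q$ if $d-1$ independent $Q$-distributed vectors span it with positive probability. For $d=1$ the hyperplane $\{0\}$ counts as spanned. The pair $(Q,\beta_0)$ is *resonant* if there is $\xi\ne0$ such that $\xi^\perp$ is spanned by $Q$ and

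$$\varphi'(x^T\beta_0)\,x^T\xi\in\mathbb Z\quad\text{for $Q$-almost all }x.\tag{1.6}$$

**Remark 1.1** The gradient of $L_n$ at $\beta_0$ is $\sum_i\pm\varphi'(x_i^T\beta_0)x_i$, with independent symmetric signs. A non-lattice condition in the sense of Esseen (1945) would forbid (1.6) for all $\xi\neq0$. Non-resonance asks for less. For instance, a model with an intercept, covariates having a joint density and zero slopes satisfies (1.6), but it is not resonant.

Let $\gamma_V$ denote the density of $N(0,V)$. For non-resonant pairs we approximate the law of $\widehat h$ on convex sets $A$ with error $o(n^{-1/2})$. If also $Q_n\{x^T\beta_0=0\}\to Q\{x^T\beta_0=0\}$, the result takes the form

$$\Pr(\widehat h\in A)=\int_A\gamma_{V_n}(h)\,dh+\frac1{\sqrt n}\int_AP(h)\gamma_V(h)\,dh+o(n^{-1/2}).\tag{1.7}$$

The function $P$ is given in (2.22) and need not be a polynomial. As a by-product, the normal approximation $N(0,V_n)$ has error $O(n^{-1/2})$ even for resonant pairs. Thus the theorem of Hobza et al. (2008) is contained in ours. We do not approximate the density of $\widehat h$.

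**Remark 1.2** The proof counts zeros of the score with the help of its Jacobian. Formulas of this type were used for smooth criteria by Skovgaard (1990) and by Almudevar, Field and Robinson (2000). Summation over $d$-subsets of the sample goes back to Koenker and Bassett (1978), and Portnoy (2012) combines it with the Cauchy–Binet formula. The cancellation in Lemma 2.3 is the vanishing of the Fourier transform of a box spline on a dual lattice (de Boor et al. (1993)). What we add is a signed count which controls the global minimizer of a non-convex criterion, and an integration by parts which isolates the lattice effects.

Section 2 proves the expansion. Section 3 shows when resonance occurs and that it can destroy the expansion. Section 4 treats the level of the Wald test.

## 2 Asymptotic theory

The argument applies to a wider class of $L_1$-estimators. Let $Z_1,\dots,Z_n$ be any independent real observations, let $\varphi$ be any function with a positive, locally Lipschitz derivative, and let $\widehat\beta_n$ satisfy (1.4). Put

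$$t_i=x_i^T\beta_0,\qquad w_i(s)=\varphi'(t_i+s),\qquad F_i(s)=\Pr\big(Z_i\le\varphi(t_i+s)\big).$$

We call events *negligible* if their probability is $O(n^{-k})$ for every $k$. The first two of the following conditions are those of Hobza et al. (2008).

**(c1)** The regressors $x_1,x_2,\dots$ lie in a compact set $\mathcal X$, and $Q_n\to Q$ weakly.

**(c2)** The matrix $\int xx^TdQ$ is positive definite.

**(c3)** The pair $(Q,\beta_0)$ is not resonant.

**(c4)** $F_i(0)=1/2$. For some $\delta,B>0$, every $F_i$ has on $[-\delta,\delta]$ a density $f_i$ of total variation at most $B$, with $1/B\le f_i(0)\le B$ and $|f_i(s)-f_i(0)|\le B|s|$.

**(c5)** For every $r>0$ the event $|\widehat\beta_n-\beta_0|>r$ is negligible.

Throughout, $n$ is sufficiently large, and $c,C$ are positive constants that may change from line to line.

**Lemma 2.1** Under (c1) and (c2), conditions (c4) and (c5) hold in each of the following cases.

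(a) The model is (1.1)–(1.3), where $\pi:\mathbb R\to(0,1)$ is the logistic function or any other function with a positive, locally Lipschitz derivative.

(b) $\varphi(t)=t$, and the errors $Z_i-t_i$ have median zero. On a fixed neighbourhood of zero their densities are uniformly Lipschitz and uniformly bounded away from zero and infinity.

**Proof.** (I) Condition (c4) is clear in case (b). In case (a), $m'(p)=\frac12[p\vee(1-p)]^{-2}$ is positive and Lipschitz, so $\varphi$ is admissible. With $p_i=\pi(t_i)$, we have $f_i(s)=p_iw_i(s)$ if $\pi(t_i+s)\ge1/2$, and $f_i(s)=(1-p_i)w_i(s)$ otherwise. The first factor has at most one jump. If the jump lies between $0$ and $s$, its size $|2p_i-1|$ is at most $C|s|$. This gives (c4).

(II) With $s=x_i^T(\beta-\beta_0)$, the $i$-th term of $L_n(\beta)-L_n(\beta_0)$ has expectation $\int_0^sw_i(2F_i-1)$. This is nondecreasing along rays from $\beta_0$ and is at least $cs^2$ for small $s$. Hence (c2) gives

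$$E[L_n(\beta)-L_n(\beta_0)]\ge c_rn\quad\text{for }|\beta-\beta_0|\ge r,\qquad c_r>0.$$

In case (b), apply Hoeffding's inequality on a finite net of the sphere $|\beta-\beta_0|=r$. Outside a negligible event, $L_n(\beta)-L_n(\beta_0)\ge c_rn/2$ on the sphere, and by convexity also beyond it.

In case (a),

$$|Z_i-\varphi(x_i^T\beta)|=\int_0^2\big|\mathbf 1(Z_i>y)-\mathbf 1(\varphi(x_i^T\beta)>y)\big|\,dy.$$

For fixed $y$ the second indicator is that of a half-space, and half-spaces cut at most $(n+1)^{d+1}$ subsets out of the regressors. Hoeffding's inequality therefore gives $E\sup_\beta|L_n-EL_n|\le C\sqrt{n\ln n}$. By the bounded differences inequality, this supremum exceeds $c_rn/4$ with exponentially small probability. So (c5) holds in both cases. ■

From now on (c1), (c2), (c4) and (c5) are assumed. Put

$$s_i=\frac{x_i^Th}{\sqrt n},\qquad D=\{h\in\mathbb R^d:|h|\le\ln n\},\qquad \ell=\frac{\ln n}{\sqrt n},\qquad\langle h\rangle=1+|h|.$$

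A function with index $i$ and no argument is evaluated at $s_i$. Define

$$\begin{aligned}H_n&=\frac2n\sum_if_i(0)w_i(0)\,x_ix_i^T,& \Gamma_n(h)&=\frac1n\sum_iw_i^2\,x_ix_i^T,\\ G_n(h)&=\frac1{\sqrt n}\sum_iw_i(2F_i-1)\,x_i,& b_n(h)&=\frac1n\sum_iw_iw_i'\,(x_i^TH_n^{-1}x_i)\,x_i,\end{aligned}\tag{2.1}$$

and $\Sigma_n=\Gamma_n(0)$, $V_n=H_n^{-1}\Sigma_nH_n^{-1}$. In the logistic model this agrees with (1.5). We shall approximate the law of $\widehat h$ by means of

$$q_n(h)=\gamma_{\Gamma_n(h)}\Big(G_n(h)+\frac{b_n(h)}{\sqrt n}\Big)\det\nabla G_n(h)\;\mathbf 1(h\in D).\tag{2.2}$$

The derivatives involved exist for almost all $h$, and suprema over $h$ are essential suprema over $D$. The eigenvalues of $H_n$ and $\Sigma_n$ lie in $[c,C]$. For a small fixed $\delta_1>0$ and $|h|\le\delta_1\sqrt n$, condition (c4) gives

$$G_n=H_nh+O\Big(\frac{|h|^2}{\sqrt n}\Big),\quad \nabla G_n=H_n+O\Big(\frac{|h|}{\sqrt n}\Big),\quad\Gamma_n=\Sigma_n+O\Big(\frac{|h|}{\sqrt n}\Big),\quad b_n=O(1).\tag{2.3}$$

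Next we construct a Lipschitz version of the score. Let $T_i=\varphi^{-1}(Z_i)-t_i$, with $T_i=\pm\infty$ when $Z_i$ is above or below the range of $\varphi$. Then $T_i$ has distribution function $F_i$, and $|Z_i-\varphi(t_i+s)|$ has derivative $w_i(s)\operatorname{sign}(s-T_i)$. With $\eta=n^{-3}$ put

$$\theta_i(s)=\max\Big\{-1,\min\Big\{1,\frac{s-T_i}\eta\Big\}\Big\},\qquad\psi_i(s)=w_i(s)\theta_i(s),\qquad S=S(h)=\sum_i\psi_ix_i.$$

Thus $ES/\sqrt n=G_n+O(n^{-2})$ and $\nabla S=n^{-1/2}\sum_i\psi_i'x_ix_i^T$. Uniformly on $D$,

$$\Pr(\theta_i=\pm1)=\tfrac12+O(\ell),\qquad\Pr(|\theta_i|<1)=O(\eta).\tag{2.4}$$

For bounded Borel $\Phi$ we also have

$$E[\theta_i'\,\Phi(\theta_i)]=\int_{-1}^1\Phi(u)f_i(s_i-\eta u)\,du,\qquad f_i(s_i-\eta u)=f_i(0)+O(\ell).\tag{2.5}$$

In particular $E|\psi_i'|\le C$. For a set $I$ of indices, let $g_I$ be the Gram determinant of $(x_i)_{i\in I}$, with $g_\emptyset=1$, and let $S^I=\sum_{j\notin I}\psi_jx_j$. The Cauchy–Binet formula gives

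$$\det\nabla S=n^{-d/2}\sum_{|I|=d}g_I\prod_{i\in I}\psi_i'.\tag{2.6}$$

Finally, for $h\in D$ put

$$z=\sqrt n(\widehat h-h),\qquad\Delta_i=n\int_{s_i}^{s_i+x_i^Tz/n}w_i(s)\,[\theta_i(s)-\theta_i(s_i)]\,ds.$$

Each $\Delta_i$ is nonnegative, because $\theta_i$ is nondecreasing.

**Lemma 2.2** There are events $\Omega_n$ with negligible complements, and constants $\omega_n'\to0$, such that on $\Omega_n$ we have $\widehat h\in D$,

$$h^TS(h)>\sqrt n\,|h|\quad\text{for all }h\in\partial D,\tag{2.7}$$

and

$$\sum_i\Delta_i\le|S|\,|z|+n^{-1/4}|z|^2+\omega_n'\quad\text{for all }h\in D.\tag{2.8}$$

**Proof.** (I) On the ball $|h|\le\delta_1\sqrt n$, the Lipschitz constant of $S$ is polynomial in $n$. Apply Hoeffding's inequality on a net of polynomial size. Outside a negligible event, $|S-ES|\le\sqrt n(\ln n)^{3/4}$ on the whole ball. For small $\delta_1$, (2.3) then gives

$$h^TS(h)/\sqrt n\ge c|h|^2-2|h|(\ln n)^{3/4},$$

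which implies (2.7).

The function $M(h)=\sum_i\int_0^{s_i}\psi_i(s)ds$ has gradient $S/\sqrt n$. On the ball it differs from $L_n(\beta_0+h/\sqrt n)-L_n(\beta_0)$ by $O(n^{-2})$. Integration along rays gives $M(h)>1$ for $\ln n\le|h|\le\delta_1\sqrt n$. By (1.4) and (c5), $\widehat h\in D$ outside a negligible event.

(II) We have the identity $n[M(\widehat h)-M(h)]=S^Tz+\sum_i\Delta_i+\mathcal E(h,z)$, where

$$\mathcal E(h,z)=\sum_i\theta_i(s_i)\;n\int_{s_i}^{s_i+x_i^Tz/n}[w_i(s)-w_i(s_i)]\,ds.$$

For non-random $h,z$ with $h$ and $h+z/\sqrt n$ in $D$, the coefficients of the $\theta_i(s_i)$ are $O(|z|^2/n)$, and $E\theta_i=O(\ell)$. Hence $|\mathcal E|>\frac12n^{-1/4}|z|^2$ has probability at most $2e^{-c\sqrt n}$.

The function $\mathcal E$ also has a polynomial Lipschitz constant. A second net shows that $|\mathcal E|\le n^{-1/4}(1+|z|^2)$ for all such $(h,z)$ outside a negligible event. Since $n[M(\widehat h)-M(h)]\le\omega_n+O(1/n)$, we obtain (2.8). ■

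We turn to characteristic functions. Write $\operatorname{sinc}u=(\sin u)/u$ and

$$\Lambda_n(\xi)^2=\sum_i\sin^2(w_ix_i^T\xi),\qquad\Xi_n(\xi)=n^{1-d}\sum_{|I|=d-1}g_I\prod_{i\in I}|\operatorname{sinc}(w_ix_i^T\xi)|.$$

Each of the values $\theta_j=\pm1$ has probability at least $1/4$. Therefore

$$\big|E\exp(\mathrm i\psi_jx_j^T\xi)\big|\le\tfrac12+\tfrac12|\cos(w_jx_j^T\xi)|\le\exp\big(-\tfrac14\sin^2(w_jx_j^T\xi)\big).\tag{2.9}$$

So for $|I|\le d$ the characteristic function of $S^I$ is bounded by $Ce^{-\Lambda_n^2/4}$. Fix $c_1\in(0,1]$ such that $|w_ix_i^T\xi|\le1$ whenever $|\xi|\le c_1$ and $h\in D$. By (c2),

$$\Lambda_n(\xi)\ge c\sqrt n\,|\xi|\quad\text{for }|\xi|\le c_1.\tag{2.10}$$

**Lemma 2.3** For every $b>c_1$, uniformly in $h\in D$,

$$n^{d/2}\int_{|\xi|\le b}e^{-\Lambda_n^2/4}d\xi\le C_b.\tag{2.11}$$

If (c3) holds then, uniformly in $h\in D$,

$$n^{d/2}\int_{c_1\le|\xi|\le b}\Xi_n\,e^{-\Lambda_n^2/4}d\xi\to0.\tag{2.12}$$

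**Proof.** (I) The function $\Lambda_n$ is even and subadditive. Let $\xi^*$ minimize it on a closed ball of diameter $c_1$. On that ball,

$$2\Lambda_n(\xi)\ge\Lambda_n(\xi)+\Lambda_n(\xi^*)\ge\Lambda_n(\xi-\xi^*)\ge c\sqrt n\,|\xi-\xi^*|.$$

Covering $\{|\xi|\le b\}$ by finitely many such balls gives (2.11).

(II) By (c1), $\Lambda_n^2/n$ and $\Xi_n$ converge to continuous functions $\lambda$ and $\Xi$, uniformly in $|\xi|\le b$ and $h\in D$. Here

$$\lambda(\xi)=\int\sin^2\big(\varphi'(x^T\beta_0)x^T\xi\big)\,dQ,$$

and $(d-1)!\,\Xi(\xi)$ is the $Q^{d-1}$-integral of the Gram determinant times the product of the factors $|\operatorname{sinc}(\varphi'(x^T\beta_0)x^T\xi)|$.

Suppose that $\xi\ne0$ and $\lambda(\xi)=0$. Then a nonzero multiple of $\xi$ satisfies (1.6), so by (c3) the hyperplane $\xi^\perp$ is not spanned by $Q$. Almost surely, each sinc factor vanishes unless $x^T\xi=0$. The integrand is therefore nonzero only if its $d-1$ arguments span $\xi^\perp$. Hence $\Xi(\xi)=0$.

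Fix $\kappa>0$. On the compact part of the annulus where $\Xi\ge\kappa$, the function $\lambda$ is bounded away from zero. This part contributes an exponentially small amount to (2.12). By (2.11), the rest contributes at most $2\kappa C_b$. Let $\kappa\to0$. ■

Fix an even Schwartz probability density $K$ which is positive on the closed unit ball and whose Fourier transform $\widehat K$ vanishes for $|\xi|>c_1$. One can take the normalized square of the Fourier transform of an even nonnegative bump supported in $|\xi|\le c_1/2$. For $0<\varepsilon\le1$ put $K_\varepsilon(y)=\varepsilon^{-d}K(y/\varepsilon)$, and define the random signed measure

$$\nu_\varepsilon(A)=\int_{A\cap D}K_\varepsilon(S(h))\det\nabla S(h)\,dh.\tag{2.13}$$

The next two lemmas show that $\nu_\varepsilon$ is concentrated near $\widehat h$. The two after them evaluate $E\nu_\varepsilon$.

**Lemma 2.4** For $h\in D$ and $|I|\le d$ there is a function $R_I\ge1$ of $(T_j)_{j\notin I}$ such that

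$$|z|\le R_I+C|S|\quad\text{on }\Omega_n\tag{2.14}$$

and, for all $y\in\mathbb R^d$,

$$n^{d/2}E\big[R_I^4\,\mathbf 1(|S^I-y|\le1)\big]\le C\langle h\rangle^{-d-2}\langle y\rangle^{d+2}.\tag{2.15}$$

Consequently, if $\Phi$ is bounded and decreases faster than every power, then

$$n^{d/2}E\Big[R_I^4\,|\Phi(S)|\prod_{i\in I}(1+\theta_i')\Big]\le C_\Phi\langle h\rangle^{-d-2}.\tag{2.16}$$

**Proof.** (I) By (c2), the support of $Q$ contains a basis $y_1,\dots,y_d$. Choose $c_0>0$ so that $\max_l|y_l^Tv|\ge2c_0|v|$ for all $v$, and so that the open balls $B_l$ with centres $y_l$ and radius $c_0$ are disjoint. For every $v\neq0$ there is then a ball on which $x^Tv$ has constant sign and modulus at least $c_0|v|$. By (c1), the indices outside $I$ can be split into sets $J_1,J_2$, each with at least $cn$ regressors in every ball.

For each $l$, each sign, and each integer $1\le k\le2\sqrt n\ln n$, count the indices $j\in J_1$ with

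$$x_j\in B_l,\qquad\eta\le\pm(T_j-s_j)\le\frac{c_0k}{2n}.$$

By (c4), each count has mean at least $2c_2k$ for some $c_2>0$. By Chernoff's bound it is below $c_2k$ with probability at most $e^{-ck}$. Let $R_I-1$ be the largest $k$ for which some count is below $c_2k$, or zero if there is none. Then $\Pr(R_I>k)\le Ce^{-ck}$.

Suppose that $\Omega_n$ occurs and $|z|\ge R_I$. Take $k=\lfloor|z|\rfloor$ and the ball and sign belonging to $z$. For each counted index, $\theta_j$ passes between its two extreme values within distance $c_0k/(2n)+\eta$ of $s_j$, so $\Delta_j\ge c|z|$. Thus $\sum_j\Delta_j\ge c|z|^2$, and (2.8) gives $|z|\le C|S|$. This proves (2.14).

(II) Write $S^I=ES^I+X_1+X_2$, where $X_1,X_2$ are the centred sums over $J_1,J_2$. We claim that

$$\Pr(|X_2-y|\le1)\le Cn^{-d/2}e^{-|y|/\sqrt n}.\tag{2.17}$$

Take a unit vector $v$ with $v^Ty=|y|$, and tilt the distribution by $\exp(v^TX_2/\sqrt n)$. The normalizing constant is bounded by Hoeffding's lemma. Hence the left side of (2.17) is at most $Ce^{-|y|/\sqrt n}$ times the tilted probability of the same event.

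After tilting, the summands remain independent, and their laws change by factors $1+O(n^{-1/2})$. So (2.9) still holds, and the characteristic function of $X_2$ is bounded by $e^{-cn|\xi|^2}$ for $|\xi|\le c_1$. Bounding the indicator by $CK(X_2-y)$ and using Fourier inversion proves (2.17).

Now condition on $(T_j)_{j\in J_1}$ and apply (2.17) at the point $y'=y-ES^I-X_1$. By (2.3),

$$c\langle h\rangle\le\langle ES^I/\sqrt n\rangle\le\langle y'/\sqrt n\rangle\,\langle y\rangle\,\langle X_1/\sqrt n\rangle.$$

The left side of (2.15) is therefore at most

$$C\langle h\rangle^{-d-2}\langle y\rangle^{d+2}\,E\big[R_I^4\langle X_1/\sqrt n\rangle^{d+2}\big].$$

The last expectation is bounded, by the Cauchy–Schwarz and Hoeffding inequalities.

For (2.16), use $|S-S^I|\le C$ to replace $|\Phi(S)|$ by a rapidly decreasing function of $S^I$. Then integrate out $(T_i)_{i\in I}$ and sum (2.15) over a grid of points $y$. ■

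For $r\ge0$ put

$$\tau_{n,\varepsilon}(h,r)=E\big[K_\varepsilon(S)\,|\det\nabla S|\,\mathbf 1(|z|\ge r)\,\mathbf 1(\Omega_n)\big].$$

**Lemma 2.5** There is $C$ independent of $\varepsilon$ such that, for $n\ge n_0(\varepsilon)$,

$$\tau_{n,\varepsilon}(h,r)\le C\langle h\rangle^{-d-2}(1+r)^{-4}.\tag{2.18}$$

If (c3) holds, then $\lim_{\varepsilon\to0}\limsup_{n\to\infty}\sup_h\tau_{n,\varepsilon}(h,r)=0$ for every $r>0$.

**Proof.** (I) Write $\nabla S/\sqrt n=A_1+A_2$, where

$$A_1=\frac1n\sum_iw_i\theta_i'x_ix_i^T,\qquad A_2=\frac1n\sum_iw_i'\theta_ix_ix_i^T.$$

By (2.4) and Hoeffding's inequality, the event $\|A_2\|>n^{-1/4}$ is negligible, uniformly in $h$. We may discard it, since all our integrands are polynomially bounded.

The matrix $A_1$ is positive semidefinite. Weyl's inequality and the Cauchy–Binet formula give

$$|\det\nabla S|\le n^{d/2}\det(A_1+n^{-1/4}\mathrm{Id})\le Cn^{d/2}\sum_{|I|\le d}n^{-|I|-(d-|I|)/4}g_I\prod_{i\in I}\theta_i'.$$

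By (2.14), $\langle z\rangle\le CR_I\langle S\rangle$ on $\Omega_n$. Hence, by (2.16), the sets with $|I|<d$ contribute at most $C_\varepsilon n^{-1/4}\langle h\rangle^{-d-2}(1+r)^{-4}$ to $\tau_{n,\varepsilon}$.

For $|I|=d$ and $g_I>0$, integrate out $(T_i)_{i\in I}$ by (2.5). Substitute $y=S^I+\sum_{i\in I}u_iw_ix_i$, whose Jacobian is $g_I^{1/2}\prod_{i\in I}w_i$. Since $|y-S^I|\le C$, (2.15) gives, for every bounded Borel $\Phi\ge0$,

$$n^{d/2}g_I^{1/2}E\Big[R_I^4\,\Phi(S)\prod_{i\in I}\theta_i'\Big]\le C\langle h\rangle^{-d-2}\int\Phi(y)\langle y\rangle^{d+2}dy.\tag{2.19}$$

For $\Phi(y)=K_\varepsilon(y)\langle y\rangle^4$ the integral is bounded uniformly in $\varepsilon\le1$. Summing over $I$ proves (2.18).

(II) Fix $0<\kappa<1$. By (2.18), the event $|z|>1/\kappa$ contributes at most $C\kappa$. The sets with $|I|<d$ contribute $o(1)$. By (2.19), the sets with $|I|=d$ and $g_I<\kappa^2$ contribute at most $C\kappa$.

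Next consider the part where $|I|=d$ and $|\theta_j|>1-\kappa$ for some $j\in I$. Apply (2.5) and bound the densities by a constant. Then write $K_\varepsilon$ as a Fourier integral, with $|\widehat K_\varepsilon|\le1$. The variable $u_j$ ranges over a set of length $2\kappa$. Integration over the other $u_i\in[-1,1]$ produces the factors $2\operatorname{sinc}(w_ix_i^T\xi)$. Since $g_I\le Cg_{I\setminus\{j\}}$, the total contribution is at most

$$C\kappa\,n^{d/2}\int_{|\xi|\le c_1/\varepsilon}\Xi_n\,e^{-\Lambda_n^2/4}d\xi\le C\kappa+o(1).$$

Here we used (2.10) and (2.12), and $C$ does not depend on $\varepsilon$.

In the remaining part, $r\le|z|\le1/\kappa$, $g_I\ge\kappa^2$, and $|\theta_i|\le1-\kappa$ for all $i\in I$. Then $|\theta_i(s)-\theta_i(s_i)|\ge\kappa$ for $|s-s_i|\ge2\eta$. The smallest singular value of $(x_i)_{i\in I}$ is at least $c\kappa$, so

$$\sum_{i\in I}\Delta_i\ge c\kappa\sum_{i\in I}\big(|x_i^Tz|-2n\eta\big)\ge c\kappa^2|z|-Cn^{-2}.$$

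For large $n$, (2.8) now forces $|S|\ge c\kappa^2$. By (2.19), this part contributes at most

$$C\int_{|y|\ge c\kappa^2}K_\varepsilon(y)\langle y\rangle^{d+2}dy,$$

which tends to zero with $\varepsilon$. Let $n\to\infty$, $\varepsilon\to0$ and $\kappa\to0$, in this order. ■

We shall use the following bound for convex sets $A$:

$$\int\mathbf 1\big(\operatorname{dist}(h,\partial A)\le r\big)\,\langle h\rangle^{-d-1}dh\le Cr,\qquad r>0,\tag{2.20}$$

where $C$ depends only on $d$. It follows from the coarea formula. Indeed, each level set of the distance lies in the boundaries of two convex sets. Such a boundary meets a ball in a set whose area is at most that of the ball's surface.

**Lemma 2.6** If (c3) holds then, for each fixed $\varepsilon$, we have $E\nu_\varepsilon(A)-E\nu_1(A)=o(n^{-1/2})$ uniformly over convex $A\subset D$.

**Proof.** Since $\partial_rK_r=-r^{-1}\operatorname{div}(yK_r)$, we have $K_\varepsilon-K=\operatorname{div}W$ for

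$$W(y)=y\int_\varepsilon^1K_r(y)\frac{dr}r.$$

This is an odd Schwartz vector field. Its Fourier transform vanishes for $|\xi|>c_1/\varepsilon$ and satisfies $|\widehat W(\xi)|\le C_\varepsilon|\xi|$.

The Piola identity gives, for Lipschitz $\zeta$ vanishing outside $D$,

$$\int\zeta\,(\operatorname{div}W)(S)\det\nabla S\,dh=-\int\nabla\zeta^T\operatorname{adj}(\nabla S)\,W(S)\,dh.$$

It extends from smooth to Lipschitz $S$ by mollification. Take $\zeta(h)=\min\{1,\operatorname{dist}(h,A^c)/r\}$, take expectations, and let $r\to0$. By (2.20),

$$|E\nu_\varepsilon(A)-E\nu_1(A)|\le C\sup_h\langle h\rangle^{d+1}|X(h)|,\qquad X(h)=E[\operatorname{adj}(\nabla S)W(S)].$$

For $|I|=d-1$ define the vector $v_I$ by $v_I^Ty=\det((x_i)_{i\in I},y)$. Then $|v_I|^2=g_I$, and the Cauchy–Binet formula gives

$$\sqrt n\,X(h)=n^{1-d}\sum_{|I|=d-1}v_Iv_I^T\;n^{d/2}E\Big[W(S)\prod_{i\in I}\psi_i'\Big].$$

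By (2.16), $\sqrt n|X(h)|\le C_\varepsilon\langle h\rangle^{-d-2}$. It is therefore enough to show that $\sqrt n\sup_h|X(h)|\to0$.

From $\psi_i'=w_i\theta_i'+w_i'\theta_i$, (2.4) and (2.5) we get

$$E\big[\psi_i'\exp(\mathrm i\psi_ix_i^T\xi)\big]=2w_if_i(0)\operatorname{sinc}(w_ix_i^T\xi)+\mathrm iw_i'\sin(w_ix_i^T\xi)+O(\ell).$$

On the support of $\widehat W$, its modulus is at most $C_\varepsilon(|\operatorname{sinc}(w_ix_i^T\xi)|+\ell)$. Fourier inversion and independence now yield

$$\sqrt n|X(h)|\le C_\varepsilon n^{d/2}\int_{|\xi|\le c_1/\varepsilon}|\xi|\,(\Xi_n+\ell)\,e^{-\Lambda_n^2/4}d\xi.$$

The part $|\xi|\le c_1$ is $O(n^{-1/2})$ by (2.10). The rest tends to zero by Lemma 2.3. ■

**Lemma 2.7** We have $\int_D\big|E[K(S)\det\nabla S]-q_n(h)\big|\,dh=o(n^{-1/2})$.

**Proof.** Put $\rho=n^{-1}\ln^4n$ and let $|I|=d$. By (2.4), $\theta_j$ has variance $1+O(\ell^2)$ and third cumulant $O(\ell)$. Hence, for $|\xi|\le\ln n$, the characteristic function of $(S^I-ES^I)/\sqrt n$ equals

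$$\exp\big(-\tfrac12\xi^T\Gamma_n\xi\big)\,(1+O(\rho)).$$

For $\ln n<|\xi|\le c_1\sqrt n$ it is bounded by $Ce^{-c|\xi|^2}$. Moreover $\widehat K(\xi/\sqrt n)=1+O(|\xi|^2/n)$. Fourier inversion gives, uniformly in $y$,

$$n^{d/2}EK(S^I+y)=\gamma_{\Gamma_n}\big((ES^I+y)/\sqrt n\big)+O(\rho).$$

Take $y=\sum_{i\in I}\psi_ix_i$ and note that $ES^I/\sqrt n=G_n+O(\rho)$. By Taylor's formula,

$$n^{d/2}E\big[K(S)\mid(T_i)_{i\in I}\big]=\gamma_{\Gamma_n}(G_n)+\frac1{\sqrt n}\sum_{i\in I}\psi_i\,x_i^T\nabla\gamma_{\Gamma_n}(G_n)+O(\rho).$$

Multiply by $n^{-d}g_I\prod_{i\in I}\psi_i'$, take expectations, and sum over $I$ as in (2.6). The remainder stays $O(\rho)$, because $E|\psi_i'|\le C$. The first term gives $\gamma_{\Gamma_n}(G_n)\det J$, where $J=n^{-1}\sum_i(E\psi_i')x_ix_i^T$.

For the second term put $a_i=2f_i(0)w_i(0)$. By (2.4) and (2.5),

$$E\psi_i'=a_i+O(\ell),\qquad E\psi_i'\psi_i=w_iw_i'+O(\ell).$$

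Differentiation of the Cauchy–Binet formula shows that, for any numbers $k_i$,

$$n^{-d}\sum_{|I|=d}g_I\sum_{i\in I}k_i\prod_{j\in I\setminus\{i\}}a_j=\det H_n\cdot\frac1n\sum_ik_i\,x_i^TH_n^{-1}x_i.$$

So the second term gives $n^{-1/2}\det H_n\;b_n^T\nabla\gamma_{\Gamma_n}(G_n)+O(\rho)$. Since $J=H_n+O(\ell)$, we obtain

$$E[K(S)\det\nabla S]=\gamma_{\Gamma_n}\big(G_n+b_n/\sqrt n\big)\det J+O(\rho).$$

Finally, $J$ is obtained from $\nabla G_n$ by averaging $f_i$ and $F_i$ over $[s_i-\eta,s_i+\eta]$. The bounded variation of $f_i$ gives $\int_D\|J-\nabla G_n\|\,dh\le C\eta\sqrt n\ln^dn$. As $D$ has volume $O(\ln^dn)$, the lemma follows. ■

Let $\mathcal C$ be the class of convex Borel subsets of $\mathbb R^d$.

**Theorem 2.1** If (c1)–(c5) hold, then

$$\sup_{A\in\mathcal C}\Big|\Pr(\widehat h\in A)-\int_Aq_n(h)\,dh\Big|=o(n^{-1/2}).\tag{2.21}$$

If (c3) is omitted, the left side is $O(n^{-1/2})$.

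**Proof.** By Lemma 2.2 we may replace $A$ by $A\cap D$. We use the degree formula: for Lipschitz $S$ and bounded Borel $\Phi$,

$$\int_D\Phi(S)\det\nabla S\,dh=\int\Phi(y)\deg(S,D,y)\,dy$$

(Fonseca and Gangbo (1995), Chapter 5).

On $\Omega_n$, (2.7) gives $h^T(S(h)-y)>0$ for $h\in\partial D$ and $|y|\le\sqrt n$. The linear homotopy to the identity shows that the degree is one for these $y$. For $|y|>\sqrt n$, the kernel $K_\varepsilon$ is smaller than every power of $1/n$, while $\det\nabla S$ is polynomially bounded. Thus, for fixed $\varepsilon$, $\nu_\varepsilon(D)=1+O(1/n)$ on $\Omega_n$. On this event,

$$\mathbf 1(\widehat h\in A)-\nu_\varepsilon(A)=\int_D\big[\mathbf 1(\widehat h\in A)-\mathbf 1(h\in A)\big]\nu_\varepsilon(dh)+O(1/n).$$

The integrand vanishes unless $|z|\ge\delta_A(h)$, where $\delta_A(h)=\sqrt n\operatorname{dist}(h,\partial A)$. The complement of $\Omega_n$ is negligible, so

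$$|\Pr(\widehat h\in A)-E\nu_\varepsilon(A)|\le\int_D\tau_{n,\varepsilon}(h,\delta_A(h))\,dh+O(1/n).$$

Fix $r>0$ and put $\tau^*=\sup_h\tau_{n,\varepsilon}(h,r)$. By (2.18) and (2.20), the region $\delta_A\le r$ contributes at most $Cr/\sqrt n$. Elsewhere the integrand is bounded both by $\tau^*$ and by (2.18). It is therefore at most

$$C(\tau^*)^{1/(d+2)}\langle h\rangle^{-d-1}(1+\delta_A(h))^{-2}.$$

Applying (2.20) to dyadic ranges of $\delta_A$, we get

$$\sqrt n\,\sup_{A\in\mathcal C}|\Pr(\widehat h\in A)-E\nu_\varepsilon(A)|\le C\big[r+(\tau^*)^{1/(d+2)}\big]+o(1),$$

with $C$ independent of $r$ and $\varepsilon$.

The choice $r=\varepsilon=1$ and Lemma 2.7 give the second assertion. Under (c3), Lemmas 2.6 and 2.7 allow us to replace $E\nu_\varepsilon(A)$ by $\int_Aq_n$ for every fixed $\varepsilon$. Let $n\to\infty$, then $\varepsilon\to0$ using Lemma 2.5, and finally $r\to0$. This proves (2.21). ■

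We return to the logistic model. Let $\mathcal X_0=\{x\in\mathcal X:x^T\beta_0=0\}$. For $x\in\mathcal X$ and $h\in\mathbb R^d$ put

$$u=x^Th,\qquad v=x^T\Sigma^{-1}Hh,\qquad\alpha=x^TH^{-1}x,\qquad\sigma=\begin{cases}\operatorname{sign}(x^T\beta_0),&x\notin\mathcal X_0,\\ \operatorname{sign}(x^Th),&x\in\mathcal X_0.\end{cases}$$

With $a(x)$ and $w(x)$ as in (1.5), define

$$P(h)=\int\sigma\Big[a(x)\big(\tfrac32u^2v-3\alpha u\big)+w(x)^2\big(u\,x^T\Sigma^{-1}x+\alpha v-uv^2\big)\Big]dQ(x).\tag{2.22}$$

**Theorem 2.2** In the logistic model, let the regressors satisfy (c1) and (c2), and let $\widehat\beta_n$ be any Med-estimator.

(i) If (c3) holds, then the expansion (2.21) holds.

(ii) If (c3) holds and $Q_n(\mathcal X_0)\to Q(\mathcal X_0)$, then

$$\sup_{A\in\mathcal C}\Big|\Pr\big(\sqrt n(\widehat\beta_n-\beta_0)\in A\big)-\int_A\Big(\gamma_{V_n}+\frac{P\gamma_V}{\sqrt n}\Big)dh\Big|=o(n^{-1/2}).\tag{2.23}$$

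(iii) With or without (c3), $\sup_{A\in\mathcal C}|\Pr(\widehat h\in A)-\int_A\gamma_{V_n}|=O(n^{-1/2})$.

**Proof.** Part (i) follows from Lemma 2.1 and Theorem 2.1. Since $\gamma_{V_n}(h)=\gamma_{\Sigma_n}(H_nh)\det H_n$, (2.3) gives

$$\sqrt n\,|q_n-\gamma_{V_n}|\le C\langle h\rangle^3e^{-c|h|^2}\quad\text{on }D.$$

The Gaussian mass outside $D$ is negligible, so (iii) follows. By dominated convergence, (ii) reduces to showing that $\sqrt n\ln(q_n/\gamma_{V_n})\to P$ for almost all $h$.

The set $\mathcal X_0$ is closed and its mass converges. Hence the restrictions of $Q_n$ to $\mathcal X_0$, to $\{x^T\beta_0>0\}$ and to $\{x^T\beta_0<0\}$ converge weakly to those of $Q$. In particular, for fixed $h$, the proportion of indices with $0<|t_i|\le|s_i|$ tends to zero. For all other indices, with $\sigma$ evaluated at $x_i$,

$$w_i=w(x_i)e^{-\sigma s_i},\qquad w_i(2F_i-1)=a(x_i)\,\sigma\big(e^{-\sigma s_i}-e^{-2\sigma s_i}\big).$$

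The four quantities below are averages over $i$ of terms that are bounded for fixed $h$. Also, for almost all $h$ we have $Q\{x\ne0:x^Th=0\}=0$. For such $h$, Taylor's formula gives

$$\begin{aligned}\sqrt n(G_n-H_nh)&\to-\tfrac32\int\sigma au^2x\,dQ,&\sqrt n(\nabla G_n-H_n)&\to-3\int\sigma au\,xx^TdQ,\\ \sqrt n(\Gamma_n-\Sigma_n)&\to-2\int\sigma w^2u\,xx^TdQ,& b_n&\to-\int\sigma w^2\alpha\,x\,dQ.\end{aligned}$$

Denote these limits, row by row, by $\dot G,\dot H,\dot\Gamma,b$, and put $y=\Sigma^{-1}Hh$. Expanding the logarithm of (2.2), we find

$$\sqrt n\ln\frac{q_n}{\gamma_{V_n}}\to\operatorname{tr}(H^{-1}\dot H)-\tfrac12\operatorname{tr}(\Sigma^{-1}\dot\Gamma)-y^T(\dot G+b)+\tfrac12y^T\dot\Gamma y=P(h).\qquad■$$

**Remark 2.1** The convergence $Q_n(\mathcal X_0)\to Q(\mathcal X_0)$ is automatic if $Q(\mathcal X_0)=0$, if $\beta_0=0$, or if $\mathcal X$ is finite. It holds almost surely for regressors sampled independently from $Q$, and (2.23) is then a statement conditional on the design. The leading term uses $V_n$ rather than $V$ because (c1) contains no rate.

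**Example 2.1** In the linear model of Lemma 2.1(b), $b_n=0$ and $\Gamma_n=\Sigma_n$. Under (c1)–(c3), uniformly in $A\in\mathcal C$,

$$\Pr(\widehat h\in A)=\int_{A\cap D}\gamma_{\Sigma_n}(G_n(h))\det\nabla G_n(h)\,dh+o(n^{-1/2}).$$

Condition (c3) holds for an intercept together with one or more covariates whose limit distribution charges no affine hyperplane. In contrast to De Angelis et al. (1993), the design is fixed and its limit need not have a density. In contrast to Portnoy (2012), no Cramér-type condition is imposed.

## 3 Resonance

We now examine (c3) in the logistic model. Call $Q$ *exceptional* if it is concentrated on a set $\mathcal H\cup\{x_0,-x_0\}$, where $\mathcal H$ is a hyperplane through the origin. A one-way layout is exceptional. The main-effects design for two binary factors, with positive mass in all four cells, is not.

**Theorem 3.1** In the logistic model, let (c1) and (c2) hold.

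(i) If $d\ge2$ and $Q$ charges no hyperplane through the origin, then (c3) holds for every $\beta_0$.

(ii) If $Q$ is not exceptional, then (c3) holds for all $\beta_0$ outside a countable union of affine hyperplanes.

(iii) If $Q$ is exceptional and all regressors lie in $\mathcal H\cup\{x_0,-x_0\}$, then for every $\beta_0$ there is a Med-estimator for which (2.21) fails.

**Proof.** (I) In case (i), no hyperplane is spanned by $Q$.

(II) The events that $d-1$ random vectors span different hyperplanes are disjoint. So only countably many hyperplanes are spanned by $Q$. Fix one of them, with unit normal $\xi_0$. As $Q$ is not exceptional, its support contains points $x,x'$ outside this hyperplane with $x'\ne\pm x$.

Suppose that a nonzero multiple of $\xi_0$ satisfies (1.6). By continuity, (1.6) holds on the whole support, and so

$$\exp\big(|x'^T\beta_0|-|x^T\beta_0|\big)\,\frac{x^T\xi_0}{x'^T\xi_0}$$

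is rational. Thus one of the nonzero linear forms $(\pm x\pm x')^T\beta_0$ takes a value in a fixed countable set. This proves (ii).

(III) By (c2), $x_0\notin\mathcal H$ and $Q\{x_0,-x_0\}>0$. Since $\varphi(-t)=2-\varphi(t)$, we may replace each pair $(-x_0,Z_i)$ by $(x_0,2-Z_i)$. Let $k$ be the number of regressors then equal to $x_0$. We have $k\ge cn$, and $k$ is even for infinitely many $n$.

The criterion is the sum of a function of $x_0^T\beta$ and a function of the projection of $\beta$ on $\mathcal H$. These two arguments vary freely. For even $k$, the first function is minimal whenever $\varphi(x_0^T\beta)$ lies between the two middle order statistics of the $k$ responses. Both lie in the range of $\varphi$ outside a negligible event.

Choosing the lower or the upper one defines two Med-estimators. Up to a negligible term, their probabilities of $\{x_0^T\widehat h\le0\}$ differ by

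$$\binom k{k/2}2^{-k}\ge cn^{-1/2}.$$

They cannot both satisfy (2.21). ■

## 4 Testing

Consider the Wald statistic for the simple hypothesis that the parameter equals $\beta_0$,

$$\mathcal W_n=n(\widehat\beta_n-\beta_0)^TV_n^{-1}(\widehat\beta_n-\beta_0).$$

In smooth non-lattice problems the $n^{-1/2}$ term is odd, and so it does not affect the level of such a test. For the Med-estimator this depends on $\beta_0$, because $\varphi'$ has a corner at zero. Let $p_k$ denote the $\chi^2_k$ density, and put $\Sigma_0=\int xx^TdQ$.

**Theorem 4.1** In the logistic model, let (c1)–(c3) hold and let $y>0$. If $Q(\mathcal X_0)=0$, then

$$\Pr(\mathcal W_n>y)=\Pr(\chi^2_d>y)+o(n^{-1/2}).$$

If $\beta_0=0$, then

$$\Pr(\mathcal W_n>y)=\Pr(\chi_d^2>y)+4\sqrt{\frac2{\pi n}}\;p_{d+3}(y)\int(x^T\Sigma_0^{-1}x)^{3/2}dQ+o(n^{-1/2}).\tag{4.1}$$

**Proof.** By Remark 2.1, (2.23) applies in both cases. Use it for $\mathbb R^d$ and for the ellipsoid $\{h^TV_n^{-1}h\le y\}$. Since $V_n\to V$, the coefficient of $n^{-1/2}$ is the integral of $P\gamma_V$ over $\{h^TV^{-1}h>y\}$. If $Q(\mathcal X_0)=0$, then $P$ is an odd polynomial and this integral is zero.

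If $\beta_0=0$, then $a=w^2=1/4$, $H=\Sigma=V^{-1}=\Sigma_0/4$ and $v=u$. Hence

$$P(h)=\frac14\int\Big(\frac12|x^Th|^3-\alpha|x^Th|\Big)dQ,\qquad\alpha=x^TVx=4x^T\Sigma_0^{-1}x.$$

For a standard normal vector $\zeta$ in $\mathbb R^d$, polar coordinates give

$$E\big[|\zeta_1|^j\,\mathbf 1(|\zeta|^2>y)\big]=E|\zeta_1|^j\,\Pr(\chi^2_{d+j}>y).$$

The coefficient therefore equals

$$\frac14\sqrt{\frac2\pi}\,\big[\Pr(\chi^2_{d+3}>y)-\Pr(\chi^2_{d+1}>y)\big]\int\alpha^{3/2}dQ.$$

The difference in brackets is $2p_{d+3}(y)$, which gives (4.1). ■

Thus, under (c1)–(c3), the Wald test of $\beta_0=0$ rejects too often by an amount of exact order $n^{-1/2}$. In particular, the rate in Theorem 2.2(iii) cannot be improved in general.
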